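# On Strong Cross-Validation Stability and the Rate of Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strong cross-validation stability asks that, outside an event of probability $\delta$, the loss at a test point move by at most $\beta$ when that point replaces any one of the $n$ training points. We show that under this condition alone, the worst-case mean absolute difference between expected and empirical error is of order $\beta+\delta\log(e/\delta)+n^{-1/2}$. The logarithm is necessary. If the replaced point is fixed in advance, no bound can have a dependence on $\delta$ better than $\sqrt\delta$.

## 1 Introduction

Our starting point is a definition of Rakhlin, Mukherjee and Poggio [13]. They strengthened the cross-validation (CV) stability of Kutin and Niyogi [9] by moving the quantifier over the replaced training point inside the probability. Under an additional stability assumption on the expected error, they bounded the second moment of the generalization gap. The CV parameters contribute $\sqrt{\beta+\delta}$ to the resulting bound on the gap. We ask whether moving the quantifier improves the *rate* of generalization. We show that it does, almost quadratically, and we find the exact order of every moment $1\le p<2$.

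Linear rates are known under uniform stability, which allows no bad event. Feldman and Vondrák [8] proved a bound of order $\beta+n^{-1/2}$ in $L_2$, and the tails were settled in [3, 11, 7]. When a bad event is allowed, the second moment method [6, 2, 13] and bounds from $L_q$ stability [1] pay at least $\sqrt\delta$. The extension of McDiarmid's inequality used in [9] helps only when $\delta$ is below $1/n$. To our knowledge, $\sqrt\delta$ was the best available dependence under strong CV stability. At $\delta=n^{-1/2}$, the rate of the majority example in [13], our result replaces $n^{-1/4}$ by $n^{-1/2}\log n$.

## 2 From One Change to Many

Let $\Omega=\mathbb Z_q^n$, with the uniform measure and the Hamming distance $d$, and set $d(x,\emptyset)=\infty$. A bound on differences between good neighbors does not directly control good points that are further apart, since every short path between them may meet the bad set. The following lemma deals with this. Its proof adapts the submodularity idea in Petridis's proof of Plünnecke's inequality [12]. Related routing results for the Boolean cube appear in [10, 4].

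**Lemma 2.1** *Let $X:\Omega\to[0,1]$, $B\subset\Omega$ and $\lambda\ge0$. Suppose $|X(x)-X(y)|\le\lambda$ whenever $x,y\notin B$ and $d(x,y)=1$. For every integer $m\ge1$ there is a set $D\supset B$ with $\mathbb P(D)\le4m\,\mathbb P(B)$ such that*
$$|X(x)-X(y)|\le\lambda\, d(x,y)\qquad\text{for all }x,y\notin D\text{ with }d(x,y)\le m.$$

PROOF: Redefine $X=0$ on $B$. For $v:\Omega\to\mathbb R$ put
$$Tv(x)=\max_{d(x,y)\le1}\big(v(y)-\lambda d(x,y)\big),\qquad \Phi(v)=\mathbb E\,Tv-\Big(1+\frac1m\Big)\mathbb Ev .$$
Then $TX=X$ off $B$. Since $T(v\vee w)=Tv\vee Tw$ and $T(v\wedge w)\le Tv\wedge Tw$,
$$\Phi(v\vee w)+\Phi(v\wedge w)\le\Phi(v)+\Phi(w).$$

Call $v$ *minimal* if $\Phi(v)\le\Phi(w)$ for all $w\le v$. For minimal $v$, the last display gives $\Phi(v\vee w)\le\Phi(w)$ for every $w$. Hence, if $v_1,v_2$ are minimal and $w\le v_1\vee v_2$,
$$\Phi(v_1\vee v_2)=\Phi(v_1\vee v_2\vee w)\le\Phi(v_2\vee w)\le\Phi(w).$$
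So maxima of minimal functions are minimal. Minimality is also preserved by translations of the group $\Omega$ and by adding constants. Therefore $T$ preserves it.

Let $v$ minimize $\Phi$ subject to $v\le X$. It exists because $\Phi$ is continuous and $\Phi(v)\ge-\mathbb Ev/m$. This $v$ is minimal, and so is every $T^kv$.

Call $y$ a *maximizer* for $w$ at $x$ if it attains the maximum defining $Tw(x)$. For small $t>0$, adding $t\mathbf 1_A$ to $w$ raises $Tw(x)$ by $t$ if some maximizer lies in $A$, and otherwise leaves it unchanged. Subtracting $t\mathbf 1_A$ lowers $Tw(x)$ by $t$ if all maximizers lie in $A$, and otherwise leaves it unchanged.

Take $A=\{v<X\}$. If $x\notin A\cup B$ and $y\in A$ is a neighbor of $x$, then
$$v(y)-\lambda<X(y)-\lambda\le X(x)=v(x).$$
So no maximizer for $v$ at $x$ lies in $A$. The inequality $\Phi(v+t\mathbf 1_A)\ge\Phi(v)$ now gives $(1+1/m)\mathbb P(A)\le\mathbb P(A)+\mathbb P(B)$, that is, $\mathbb P(A)\le m\mathbb P(B)$.

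Next take $A_k=\{T^kv>X\}$, so that $A_0=\emptyset$. If $x\in A_{k+1}\setminus B$, every maximizer $y$ for $T^kv$ at $x$ satisfies
$$T^kv(y)-\lambda d(x,y)>X(x)\ge X(y)-\lambda d(x,y),$$
and so lies in $A_k$. Minimality of $T^kv$, tested against $T^kv-t\mathbf 1_{A_k}$, gives
$$\mathbb P(A_{k+1})\le(1+1/m)\mathbb P(A_k)+\mathbb P(B).$$
Thus $\mathbb P(A_m)\le(e-1)m\mathbb P(B)$.

Set $D=B\cup A\cup A_m$. For $x,y\notin D$ with $d(x,y)\le m$,
$$X(x)\ge T^mv(x)\ge v(y)-\lambda d(x,y)=X(y)-\lambda d(x,y).$$
Exchanging $x$ and $y$ completes the proof. ∎

## 3 Strong CV Stability and Generalization

Let $S=(z_1,\dots,z_n)$ and $z$ consist of independent points of law $\mu$ on a space $\mathcal Z$. Write $S^{i,z}$ for $S$ with $z_i$ replaced by $z$. As in [13], we identify an algorithm with its loss $f_S(z)$, taken to be measurable with values in $[0,1]$. For any real function $g_S(z)$, define the *gap*
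$$\Delta g(S)=\mathbb E_zg_S(z)-\frac1n\sum_{i=1}^ng_S(z_i).$$

**Definition 3.1** ([13], Definition 6.1) *An algorithm is $(\beta,\delta)$ strongly CV stable if*
$$\mathbb P\Big(\max_i|f_S(z)-f_{S^{i,z}}(z)|>\beta\Big)\le\delta .$$

The display in [13] places "$\forall i$" in the bad event. The proof of Proposition 6.2 there shows that the good event is meant to hold for all $i$, as above.

Put $\psi_1(\delta)=\delta\log(e/\delta)$, and $\psi_p(\delta)=\delta^{1/p}$ for $p>1$. Both $\psi_p$ and $\psi_p^p$ are continuous, concave and increasing on $[0,1]$, and vanish at $0$.

**Theorem 3.1** *Let $1\le p<2$. There are constants $c_p,C_p>0$ such that the following holds for all $n\ge1$ and $\beta,\delta\in[0,1]$. Every $(\beta,\delta)$ strongly CV stable algorithm satisfies*
$$\|\Delta f\|_p\le C_p\big(\beta+\psi_p(\delta)+n^{-1/2}\big).$$
*Conversely, there are a distribution and a deterministic, symmetric, $(\beta,\delta)$ strongly CV stable algorithm with*
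$$\|\Delta f\|_p\ge c_p\big(\beta+\psi_p(\delta)+n^{-1/2}\big).$$

The upper bound assumes neither symmetry nor any other kind of stability. It fails if the quantifier is moved back outside the probability.

**Proposition 3.1** *For all $n$ and $\delta\in(0,1]$ there is a symmetric algorithm with constant expected error such that $\mathbb P(f_S(z)\ne f_{S^{i,z}}(z))\le\delta$ for each $i$, and $\mathbb E|\Delta f|\ge\sqrt\delta/5$.*

PROOF: Let $z=(x,y)$, with $x$ uniform on $[0,1)$ and $y$ an independent fair sign. Cut $[0,1)$ into $J=\lceil1/\delta\rceil$ equal cells. Let $f_S(x,y)=\frac12(1+y\prod_jy_j)$, where the product is over those $j$ for which $x_j\ne x$ lies in the cell of $x$. The expected error is $1/2$. Replacing $z_i$ by $z$ matters only if $x_i$ and $x$ share a cell, which has probability $1/J$.

Almost surely $\Delta f=-\frac1{2n}\sum_cN_c\sigma_c$, where $N_c$ counts the sample points in cell $c$ and $\sigma_c$ is the product of their signs. Given the $x_j$, the $\sigma_c$ of occupied cells are independent fair signs. Khintchine's inequality and $\sum N_c^2\ge n^2/J$ give $\mathbb E|\Delta f|\ge1/(2\sqrt{3J})\ge\sqrt\delta/5$. ∎

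## 4 Lower Bounds

It suffices to obtain each term of Theorem 3.1 by a separate algorithm. For the first three, let $\mu$ be uniform on $[0,1]$.

- The loss $\mathbf 1[z\le1/2]$ is $(0,0)$ stable and has $\mathbb E|\Delta f|\ge cn^{-1/2}$.
- The loss $\beta\mathbf 1[z\in S]$ is $(\beta,0)$ stable and has $|\Delta f|=\beta$.
- The loss $\mathbf 1[z\in S]\,\mathbf 1[\min_iz_i\le\delta/(n+1)]$ is $(0,\delta)$ stable, by a union bound over $z_1,\dots,z_n,z$. It has $|\Delta f|=1$ with probability at least $\delta/4$.

This settles $p>1$. It also settles $p=1$ when $\delta$ exceeds an absolute constant, and when $\delta<1/n$, since $\psi_1(\delta)\le2\sqrt\delta$.

For the rest of the section, let $b=3000$ and $1/n\le\delta\le b^{-9}$. Let $K\ge1$ be the largest integer with $b^{9K}\le1/\delta$, and put
$$m_k=b^{3K-k}\qquad(0\le k\le K).$$
Then $K\ge c\log(e/\delta)$ and $n\ge m_0^3$.

We build a score that overfits slightly at each of $K$ scales, and then threshold it. The sensitivities of the different scales cancel, while their gaps appear at different thresholds and add up. Rare extreme Rademacher features at several scales were also used in [7], for the tail of uniformly stable algorithms.

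**Lemma 4.1** *Let $\Sigma_N$ be a sum of $N$ independent fair signs. There is an absolute $\eta>0$ with the following property. If $m\ge100$, $\bar N\ge100m^2$ and $H=\bar N/m$, then there is an integer $M\ge1$ such that, whenever $|N-\bar N|\le m^2$,*
$$M\,\mathbb P(\Sigma_N\ge H-7m)\le\tfrac12,\qquad M\,\mathbb P(\Sigma_N\ge H+7m)\ge\eta .$$

PROOF: We use the standard binomial estimate
$$\mathbb P(\Sigma_N\ge w)\asymp\frac{\sqrt N}{w}e^{-NI(w/N)}\qquad(\sqrt N\le w\le N/20),$$
where $2I(x)=(1+x)\log(1+x)+(1-x)\log(1-x)$ and the constants are absolute. Indeed, Stirling's formula gives the first term of the tail, and the ratios $(N-x)/(N+x+2)$ of consecutive terms show that the tail is $\asymp N/w$ times that term.

The rectangle $|N-\bar N|\le m^2$, $|w-H|\le7m$ lies in this range. On it, the partial derivatives of $NI(w/N)$ in $w$ and $N$ are $\operatorname{artanh}(w/N)=O(1/m)$ and $\frac12\log(1-w^2/N^2)=O(1/m^2)$. So all tail probabilities on the rectangle agree up to an absolute factor. Let $P\le1/2$ be the largest, and take $M=\lfloor1/(2P)\rfloor$. ∎

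**The tree.** We define a tree of depth $K$, with a number $\bar N_u$ at each node $u$. The root has $\bar N=n$. For $u$ of depth $k<K$, let $H_u=\bar N_u/m_k$, and let $M_u$ be given by Lemma 4.1 with $m=m_k$. The children of $u$ are:

- two *plain* nodes $u^-$ and $u^+$, with the same $\bar N$ as $u$;
- $M_u$ *feature* nodes, each with $\bar N=(\bar N_u+H_u)/2$.

The lemma applies because $\bar N_u\ge2^{-K}n\ge100m_0^2$.

A point $z$ consists of independent fair signs $z[v]$, one for each feature node $v$. Let $Z_u$ be the set of $z$ with $z[v]=1$ at every feature node on the path from the root to $u$, including $u$. Let $\epsilon_u$ be $-1$ raised to the number of these nodes, and let $N_u=\#\{i:z_i\in Z_u\}$.

For the children of a node $u$ of depth $k$, define
$$h_{u^-}=0,\qquad h_{u^+}=3m_k,\qquad h_v=\sum_{i:\,z_i\in Z_u}z_i[v]-H_u\quad(v\text{ a feature child}).$$
For every child $v$ put $a_v=h_v+\xi_v$. The offsets $\xi_v$ are uniform on $[0,m_k]$, independent of each other and of the data. They will be fixed at the end. Define *positions* by $x_{\rm root}=0$ and $x_v=x_u+\epsilon_ua_v$.

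**The score.** Put $V_u(z)=0$ at depth $K$, and recursively
$$V_u=\min\Big\{a_{u^+}+V_{u^+},\ \max\Big\{a_{u^-}+V_{u^-},\ \max_{v:\,z[v]=1}(a_v-V_v)\Big\}\Big\},\tag{1}$$
where $v$ runs over feature children and $\max\emptyset=-\infty$. The score is $\tau_S(z)=V_{\rm root}(z)$. Let $\tau^k$ be the score obtained by starting the recursion from zero at depth $k$, so that $\tau^K=\tau$.

By induction, $|V_u|\le5m_k$ at depth $k$ in each of these recursions. Maxima and minima are 1-Lipschitz for the supremum norm, so
$$|\tau^l-\tau^k|\le5m_k\qquad(l\ge k).\tag{2}$$

Call the root *live*, and call a child $v$ of a live node of depth $k$ live if $|h_v|\le7m_k$. For a feature child $v$ of $u$, we have $N_v-\bar N_v=(N_u-\bar N_u+h_v)/2$. Hence live nodes satisfy $|N_u-\bar N_u|\le7m_0\le m_K^2$, and Lemma 4.1 applies to them with $N=N_u$.

Fix $z$. Start at the root and repeatedly pass to a child that attains the value in (1). Every node $u$ on this *path of $z$* satisfies
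$$z\in Z_u,\qquad \tau(z)=x_u+\epsilon_uV_u(z).\tag{3}$$
It is also live, since an attaining child has $|a_v|\le5m_k+5m_{k+1}\le 6m_k$. The same holds for $\tau^k$, whose path ends at a live node of depth $k$ with position $\tau^k(z)$.

**Lemma 4.2** *Replacing one sample point changes $\tau_S(z)$ by at most $3$.*

PROOF: By (1), $x_u+\epsilon_uV_u$ is obtained from the same quantities at the children of $u$ by maxima and minima. So $\tau_S(z)$ is a max-min expression in the positions of the leaves, and its form depends only on $z$.

The position of a leaf is a constant plus one contribution from each $z_i$. Reading along the feature nodes on the path to the leaf, this contribution is the alternating sum of an initial segment of a sequence $1,\dots,1,-1,0,0,\dots$. It therefore lies in $[-1,2]$. ∎

Let $\mathcal F_k$ be generated by the offsets and the sample signs at nodes of depth at most $k$. Call a live node $u$ of depth $k$ *isolated* if no other live node of that depth has position within $20m_k$ of $x_u$. For such $u$ put
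$$A_u=\{z:\tau^k(z)=x_u\},\qquad n_u=\#\{i:z_i\in A_u\}.$$
Isolation, $A_u$ and $n_u$ are determined by $\mathcal F_k$. Membership in $A_u$ depends only on signs of depth at most $k$.

**Lemma 4.3** *For each $k$, $\mathbb E\sum_un_u\ge n/2$, where the sum is over isolated nodes of depth $k$.*

PROOF: Fix $i$. Let $\mathcal R_k$ be the set of live nodes of depth $k$ with position within $20m_k$ of $\tau^k(z_i)$, and let $R_k=|\mathcal R_k|\ge1$. If $R_k=1$, then $z_i\in A_u$ for an isolated $u$. So it suffices to show $Q_k:=\mathbb ER_k(R_k-1)\le1$.

The parent of a node in $\mathcal R_{k+1}$ lies in $\mathcal R_k$, by (2) and $8m_k+20m_{k+1}+5m_k\le20m_k$. Given $\mathcal F_k$, the number $Y$ of live children of nodes in $\mathcal R_k$ is a sum of independent Bernoulli variables. Its mean is at most $3R_k$ by Lemma 4.1. Thus $\mathbb E[Y(Y-1)\mid\mathcal F_k]\le9R_k^2$.

Liveness does not depend on the offsets. Given $\mathcal F_k$ and all signs, the new offsets put two given children within $40m_{k+1}$ of each other with probability at most $80/b$. Therefore
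$$Q_{k+1}\le\frac{720}b\,\mathbb ER_k^2\le\frac{720}b(2Q_k+1).$$
Since $Q_0=0$, induction gives $Q_k\le1$. ∎

**Lemma 4.4** *Let $G(t)$ be the gap of $\mathbf 1[\tau_S(z)>t]$. Then $\mathbb E\sum_{t\in\mathbb Z}|G(t)|\ge\eta K/64$.*

PROOF: Let $u$ be isolated, of depth $k<K$. If $z\in A_u$, its path for $\tau^k$ ends at $u$, so $A_u\subset Z_u$. By (2) and (3), its path for $\tau$ passes through a live node of depth $k$ within $10m_k$ of $x_u$, which must be $u$. If $z\notin A_u$, then $\tau^k(z)$ is the position of another live node. Hence
$$\tau(z)=x_u+\epsilon_uV_u(z)\ \text{ on }A_u,\qquad|\tau(z)-x_u|>15m_k\ \text{ off }A_u.\tag{4}$$

Say that $u$ *splits at* a feature child $v$ if $h_v\ge7m_k$ and all its other feature children have $h<-7m_k$. Given $\mathcal F_k$, Lemma 4.1 shows that $u$ splits with probability at least $\eta/2$. When $u$ splits at $v$, (1) gives
$$\begin{aligned}V_u(z)&=a_{u^-}+V_{u^-}(z)\in[-\tfrac12m_k,\tfrac32m_k]&&\text{if }z[v]=-1,\\ V_u(z)&=a_{u^+}+V_{u^+}(z)\in[\tfrac52m_k,\tfrac92m_k]&&\text{if }z[v]=1.\end{aligned}$$

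Suppose also that $A_u\ne\emptyset$. Consider the three intervals of length $m_k/2$ centered at $x_u+\epsilon_ujm_k$, for $j=-1,2,5$. By (4), each of their points is at distance between $m_k/4$ and $6m_k$ from the range of $\tau_S$. So intervals arising at different depths are disjoint. Those arising at the same depth are disjoint by isolation.

The function $G$ is constant on each of the three intervals, with values $g_1,g_2,g_3$, say. The sign $z[v]$ cuts $A_u$ into two parts of equal $\mu$-measure, so
$$|g_1-2g_2+g_3|=\frac1n\Big|\sum_{i:\,z_i\in A_u}z_i[v]\Big|.$$
Each interval contains at least $m_k/4$ integers. Consequently
$$\sum_{t\in\mathbb Z}|G(t)|\ge\sum_{k<K}\frac{m_k}{8n}\sum_{u,v}\mathbf 1[u\text{ splits at }v]\sum_{i:\,z_i\in A_u}z_i[v],$$
where $u$ runs over isolated nodes of depth $k$.

Condition on $\mathcal F_k$ and on the values $h$ of the children of $u$. The signs $z_i[v]$ with $z_i\in Z_u$ are then exchangeable. If $u$ splits at $v$, the innermost sum therefore has conditional mean
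$$\frac{n_u(H_u+h_v)}{N_u}\ge\frac{n_u}{2m_k}.$$
By Lemma 4.3, each depth contributes at least $\frac1{16}\cdot\frac\eta2\cdot\frac12$ in expectation. ∎

**Proposition 4.1** *For $1/n\le\delta\le b^{-9}$ there is a deterministic, symmetric, $(0,\delta)$ strongly CV stable algorithm with $\mathbb E|\Delta f|\ge c\,\delta\log(e/\delta)$.*

PROOF: Fix offsets for which the bound of Lemma 4.4 holds. Put $L=12m_0$ and $\theta=\delta L/22\le1$. Give each point two more independent coordinates: a fair bit $y$ and a Bernoulli($\theta$) bit $\phi$.

Let $s(S)\in\{-L/2,\dots,L/2-1\}$ be congruent to $\sum_iy_i$ modulo $L$. Since $n\ge L^2$, Fourier inversion gives, for each $t$ in this range,
$$|L\,\mathbb P(s=t)-1|\le\sum_{a=1}^{L-1}|\cos(\pi a/L)|^n\le2\sum_{a\ge1}e^{-\pi^2a^2/2}<\tfrac12 .$$

Define $f_S(z)=\phi(z)\mathbf 1[\tau_S(z)>s(S)]$. By Lemma 4.2, a replacement can change $f_S(z)$ only if $\phi(z)=1$ and either $|\tau_S(z)-s|\le4$ or $s$ is an endpoint of its range. This allows at most 11 values of $s$. The variables $s$, $\tau_S(z)$ and $\phi(z)$ are independent, so the probability is at most $22\theta/L=\delta$.

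Averaging $\Delta f$ over the bits $\phi(z_i)$ gives $\theta G(s)$. Since $G$ vanishes outside $[-5m_0,5m_0]$,
$$\mathbb E|\Delta f|\ge\theta\,\mathbb E|G(s)|\ge\frac\theta{2L}\cdot\frac{\eta K}{64}\ge c\,\delta\log(e/\delta).\qquad∎$$

## 5 Bounding the Gap below the Second Moment

We now prove the upper bound. The plan is to write the algorithm as a sum of uniformly stable pieces, in such a way that the less stable pieces have smaller support.

**Reduction to a finite space.** It suffices to treat the uniform measure on $\mathcal Z=\mathbb Z_q$. Given a general $\mu$, draw independent points $(y_a)_{a\in\mathbb Z_q}$ from it. For $I\in\mathbb Z_q^n$, put $f^y_I(a)=f_{y_I}(y_a)$, where $y_I=(y_{I_1},\dots,y_{I_n})$.

Let $\delta(y)$ be the probability in Definition 3.1 for $f^y$. Distinct indices give independent points, so $\mathbb E\delta(y)\le\delta+(n+1)^2/q$. If the entries of $I$ are distinct, then $y_I$ has law $\mu^n$, and $\Delta f^y(I)-\Delta f(y_I)$ has $L_2$ norm at most $n/q+q^{-1/2}$. Hence $\mathbb E_{y,I}|\Delta f^y(I)|^p\to\mathbb E|\Delta f|^p$ as $q\to\infty$. The bound for $f$ follows from those for $f^y$ by Jensen's inequality for $\psi_p^p$.

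From now on $S\in\Omega=\mathbb Z_q^n$. The word *Lipschitz* refers to the dependence on $S$ for each fixed $z$.

The next lemma uses the classical covariance argument [6, 2, 8]. Its useful feature is that the oscillation is averaged over $z$ before it is squared.

**Lemma 5.1** *For a real function $g$, let $\omega(S,z)$ be the maximum of $|g_{S'}(z)-g_{S''}(z)|$ over $S',S''$ within distance 2 of $S$. Let $\bar\omega(S)=\mathbb E_z\omega(S,z)$. Then*
$$\|\Delta g\|_2\le4\|\bar\omega\|_2+\frac{\|g\|_2+2\|\omega\|_2}{\sqrt n},$$
*where the norms are taken with $S$ and $z$ independent.*

PROOF: Take an independent copy of $S$. Let $S^i$ and $S^{ij}$ be $S$ with the indicated coordinates taken from the copy. Write $h_i(U)=\mathbb E_zg_U(z)-g_U(z_i)$ and $e_i=h_i(S)-h_i(S^i)$. Then
$$\Delta g=\frac1n\sum_ih_i(S^i)+\frac1n\sum_ie_i .$$

Fix $i\ne j$, and put $U=S^{ij}$ and $a_l=\bar\omega(U)+\omega(U,z_l)$ for $l=i,j$. Since $U,z_i,z_j$ are independent, $\mathbb Ea_ia_j=4\|\bar\omega\|_2^2$. Both $|e_l|$ and $|h_l(S^l)-h_l(U)|$ are at most $a_l$.

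The variables $h_i(S^i)$ and $h_i(U)$ have mean zero in $z_i$, while $h_j(U)$ does not depend on $z_i$. The same holds with $i$ and $j$ exchanged. Therefore
$$\mathbb E\,h_i(S^i)h_j(S^j)=\mathbb E\big[(h_i(S^i)-h_i(U))(h_j(S^j)-h_j(U))\big]\le4\|\bar\omega\|_2^2 .$$
Also $\mathbb Ee_ie_j\le4\|\bar\omega\|_2^2$.

For the diagonal terms, $\|h_i(S^i)\|_2\le\|g\|_2$. Moreover $\|e_i\|_2\le2\|\omega\|_2$, since $|e_i|\le\bar\omega(S^i)+\omega(S^i,z_i)$. Expanding the square of each of the two averages gives the claim. ∎

In particular, a $\lambda$-Lipschitz $g$ with values in $[0,1]$ satisfies the bound of [8], up to constants:
$$\|\Delta g\|_2\le16\lambda+3n^{-1/2}.\tag{5}$$

We need a version of (5) that gains from small support. For $p=1$ the gain in the stability term must be linear in the size of the support. We obtain it by normalizing the loss separately for each sample.

**Lemma 5.2** *Let $m\ge12$, and let $w$ be $(2/m)$-Lipschitz with $|w|\le1$. Suppose there are sets $D_z\subset\Omega$ such that $w_S(z)=0$ whenever $d(S,\Omega\setminus D_z)\le m$. Put $\alpha=\mathbb P(S\in D_z)$. Then, for $1\le p<2$,*
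$$\|\Delta w\|_p\le\frac{64\,\alpha^{1/p}}m+\frac{5\,\alpha^{1/p-1/2}}{\sqrt n}.$$

PROOF: Let $\chi_S(z)$ be the function of $d(S,\Omega\setminus D_z)$ that equals $0$ on $[0,2]$, equals $1$ on $[m-4,\infty]$, and is linear in between. It is $(2/m)$-Lipschitz, and $|w_S(z)|\le\chi_S(z)\le\mathbf 1[S\in D_z]$. Put
$$r(S)=\big(\mathbb E_z\chi_S(z)^2\big)^{1/2},\qquad g_S=w_S/r(S),$$
with $0/0=0$. Then $\Delta w=r\,\Delta g$ and $\|g\|_2\le1$.

Fix $S$ and consider the ball of radius 2 around it. Let $F$ be the set of $z$ for which $w$ is nonzero somewhere on the ball. Put $\zeta=\mu(F)$ and $\kappa=\mu\{z:S\in D_z\}$.

For $z\in F$ we have $\chi=1$ on the whole ball. So $\zeta\le\kappa$, and $r\ge\sqrt\zeta$ on the ball. If $S\notin D_z$, then $\chi=0$ on the whole ball. So, by the triangle inequality in $L_2(\mu)$, $r$ varies by at most $8\sqrt\kappa/m$ there.

The oscillation $\omega(S,z)$ of $g$ vanishes for $z\notin F$. For $z\in F$, the preceding bounds give
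$$\omega(S,z)\le\min\Big\{\frac8{m\sqrt\zeta}+\frac{8\sqrt\kappa}{m\zeta},\ \frac2{\sqrt\zeta}\Big\}.$$
Hence $\bar\omega(S)\le16\sqrt\kappa/m$ and $\mathbb E_z\omega^2\le4$. Since $\mathbb E\kappa=\alpha$, Lemma 5.1 gives
$$\|\Delta g\|_2\le64\sqrt\alpha/m+5n^{-1/2}.$$

Define $s\ge2$ by $1/s=1/p-1/2$. As $r\le1$ and $\mathbb Er^2\le\alpha$, we have $\|r\|_s\le\alpha^{1/s}$. Hölder's inequality finishes the proof. ∎

The position of the quantifier is used in the next step. For a $(\beta,\delta)$ strongly CV stable algorithm, let
$$B_z=\{S:\max_i|f_S(z)-f_{S^{i,z}}(z)|>\beta\},$$
so that $\mathbb P(S\in B_z)\le\delta$. If $S$ and $U$ differ only in coordinate $i$, then $S^{i,z}=U^{i,z}$. Therefore
$$|f_S(z)-f_U(z)|\le2\beta\qquad\text{for all neighbors }S,U\notin B_z.\tag{6}$$
One bad set serves for all coordinates, so Lemma 2.1 applies to $S\mapsto f_S(z)$.

**Proposition 5.1** *If $f$ takes values in $\{0,1\}$ and is $(0,\delta)$ strongly CV stable, then $\|\Delta f\|_p\le C_p(\psi_p(\delta)+n^{-1/2})$ for $1\le p<2$.*

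PROOF: We may assume $\delta>0$. Let $m$ run over $16,32,\dots,m^*$, where $m^*$ is the first term that is at least $1/\delta$. For each $z$, apply Lemma 2.1 with $\lambda=0$ and range $3m$. This gives sets $D^m_z\supset B_z$ with $\mathbb P(S\in D_z^m)\le12m\delta$. Define
$$P_z^m=\{S\notin D_z^m:f_S(z)=1\},\qquad v^m_S(z)=\min\Big\{1,\Big(2-\frac{d(S,P_z^m)}m\Big)_+\Big\}.$$
The function $v^m$ is $(1/m)$-Lipschitz, and
$$v^m_U(z)=f_S(z)\qquad\text{whenever }S\notin D_z^m\text{ and }d(S,U)\le m.\tag{7}$$
This is clear if $f_S(z)=1$. If $f_S(z)=0$, it follows from $d(S,P^m_z)>3m$. Now write
$$f=(f-v^{16})+\sum_{m<m^*}(v^m-v^{2m})+v^{m^*}.$$

First, if $S\notin D_z^{16}$, then $f-v^{16}$ vanishes at $(S,z)$ and at every $(S^{i,z},z)$, by (7) and $S\notin B_z$. The pair $(S^{i,z},z)$ has the law of $(S,z_i)$. So $\|\Delta(f-v^{16})\|_p\le2(192\delta)^{1/p}$.

Second, (5) gives $\|\Delta v^{m^*}\|_p\le16\delta+3n^{-1/2}$.

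Finally, by (7), Lemma 5.2 applies to $v^m-v^{2m}$ with $D_z=D_z^m\cup D_z^{2m}$ and $\alpha\le36m\delta$. These terms contribute at most
$$C\sum_{m<1/\delta}\Big(\delta^{1/p}m^{1/p-1}+\frac{(m\delta)^{1/p-1/2}}{\sqrt n}\Big),$$
the sum being over powers of two. The first terms add up to $O_p(\psi_p(\delta))$. The second terms form a geometric series with sum $O_p(n^{-1/2})$. ∎

It remains to treat real losses without multiplying $\beta$ by a logarithm.

PROOF OF THE UPPER BOUND IN THEOREM 3.1: We may assume $0<\beta\le1/4$. Larger $\beta$ is trivial, and $\beta=0$ follows by taking a limit.

By (6), we can apply Lemma 2.1 with $\lambda=2\beta$ and $m=\lceil1/(2\beta)\rceil\le1/\beta$. We get sets $D_z$ with $\mathbb P(S\in D_z)\le4\delta/\beta$. The map $S\mapsto f_S(z)$ is $2\beta$-Lipschitz off $D_z$, because at distances above $m$ this follows from $0\le f\le1$. As in [5], take the Lipschitz extension
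$$v_S(z)=\min\Big\{1,\ \min_{U\notin D_z}\big(f_U(z)+2\beta\, d(S,U)\big)\Big\}.$$
By (5), $\|\Delta v\|_p\le32\beta+3n^{-1/2}$. The remainder $u=f-v$ vanishes when $S\notin D_z$, and
$$\max_i|u_S(z)-u_{S^{i,z}}(z)|\le3\beta\qquad(S\notin B_z).$$

For $3\beta<t\le1$, consider the binary algorithms $u^{\pm,t}=\mathbf 1[\pm u>t]$. Let $\delta^\pm_t$ be their probabilities in Definition 3.1, taken with tolerance $0$. A failure requires either $S\in B_z$ or $|\pm u_S(z)-t|\le3\beta$. In the second case $u_S(z)\ne0$, so $S\in D_z$. Hence
$$\int_{3\beta}^1\delta_t^\pm\,dt\le\delta+6\beta\,\mathbb P(S\in D_z)\le25\delta .$$

The function $u$ differs from $\int_{3\beta}^1(u^{+,t}-u^{-,t})\,dt$ by at most $3\beta$ everywhere. Minkowski's inequality, Proposition 5.1 and the concavity of $\psi_p$ give
$$\|\Delta u\|_p\le6\beta+2C_p\big(25\,\psi_p(\delta)+n^{-1/2}\big).$$
Adding the bounds for $u$ and $v$ completes the proof. ∎

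## 6 Remarks

Theorem 3.1 shows that strong CV stability guarantees $\mathbb E|\Delta f|=O(n^{-1/2})$ if and only if $\beta=O(n^{-1/2})$ and $\delta=O(n^{-1/2}/\log n)$. With the quantifier outside the probability, Proposition 3.1 shows that $\delta=O(1/n)$ is necessary.

The second moment cannot detect this difference. The third example of Section 4 is strongly CV stable and has $\|\Delta f\|_2\ge\sqrt\delta/2$.

The logarithm is necessary for the mean of $|\Delta f|$. We do not know whether it is necessary for the median.
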